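# A Short Proof of the Condition Number Estimation and Two-Grid Convergence for Time-Space Caputo-Riesz Fractional Diffusion Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the estimation $\kappa\lesssim 1+\tau^\alpha h^{-2\beta}$ of Yue, Bu, Shu, Liu and Wang for the finite element (FE) matrix of the one-dimensional time-space Caputo-Riesz fractional diffusion equation. Firstly, we show that the stiffness matrix is made of the consecutive differences of one positive decreasing sequence. This takes one averaging formula and one application of the arithmetic-geometric mean inequality. Secondly, Gershgorin's theorem yields $\kappa\le 3+17\tau^\alpha h^{-2\beta}$ for all orders and step sizes. Finally, the same sequence gives the uniform two-grid convergence of classical algebraic multigrid (AMG), with explicit constants.

**Keywords:** Caputo-Riesz fractional diffusion equation, condition number estimation, diagonal dominance, algebraic multigrid

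## 1. Introduction

Discretized fractional diffusion equations lead to dense linear systems, and the choice of an iterative solver depends on how their conditioning varies with the step sizes. Multigrid is a natural choice in the ill-conditioned regime. Pang and Sun [1] analyze it for finite differences, and Jiang and Xu [2] for FE approximations.

Yue et al. [3] prove a condition number estimation for a time-space FE scheme and build an adaptive AMG method on it. Their proof first establishes diagonal dominance through Taylor estimates and piecewise formulas for fractional derivatives. It then uses a spectral equivalence, a coercivity identity and the fractional Poincaré-Friedrichs inequality of Ervin and Roop [4]. Yue et al. [5] extend this argument to multi-term equations. Chen et al. [6] combine binomial series with Gershgorin's theorem for a closely related matrix. Liu et al. [7], the work closest to ours, determine when the stiffness matrix is diagonally dominant. They telescope its rows into third differences, and find the signs from two series expansions and a monotonicity study in the fractional order. Estimations of this type also follow from the Fourier or Sobolev description of the energy together with an inverse inequality, as in Ainsworth et al. [8] and Ainsworth and Glusa [9].

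The equation under consideration is the Caputo-Riesz fractional diffusion equation (CR-FDE)
$$
{}_0^CD_t^\alpha u=\frac{\partial^{2\beta}u}{\partial|x|^{2\beta}}+f\quad\text{in }\Omega\times(0,T],\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=\psi_0,
$$
where $\Omega=(a,b)$, $\alpha\in(0,1)$ and $\beta\in(1/2,1)$. We keep the telescoping of [7] and the Gershgorin step of [6]. The simplification is Lemma 2, which settles every sign in a few lines. With it, the condition number estimation needs no series, Taylor remainder, Fourier transform, fractional function space, Poincaré inequality or inverse inequality. No lemma of [3] is assumed, and even the matrix entries are derived.

Section 2 describes the coefficient matrix. Section 3 proves the main result, which is Theorem 2 of [3]. Section 4 treats the two-grid result, Theorem 3 of [3], and shows that it needs a hypothesis on the splitting which appears in its original proof but not in its statement. Section 5 concludes.

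## 2. The fully discrete finite element scheme for the CR-FDE

We write $u\lesssim v$ if $u\le cv$ with $c$ independent of the step sizes. For vectors, $(\cdot,\cdot)$ and $|\cdot|$ are the Euclidean inner product and norm. Throughout,
$$
\gamma=2\beta-1\in(0,1),\qquad p=3-2\beta=2-\gamma .
$$

### 2.1. Reminder about fractional calculus

The left and right Riemann-Liouville derivatives of order $\beta$ are
$$
D_L^\beta u=\frac1{\Gamma(1-\beta)}\frac{d}{dx}\int_a^x\frac{u(y)\,dy}{(x-y)^\beta},\qquad
D_R^\beta u=\frac{-1}{\Gamma(1-\beta)}\frac{d}{dx}\int_x^b\frac{u(y)\,dy}{(y-x)^\beta}.
$$
For $y,z\in[a,b]$, they send $(x-y)_+$ to $(x-y)_+^{1-\beta}/\Gamma(2-\beta)$ and $(z-x)_+$ to $(z-x)_+^{1-\beta}/\Gamma(2-\beta)$, respectively. Euler's beta integral therefore gives
$$
\big(D_L^\beta(\cdot-y)_+,\,D_R^\beta(z-\cdot)_+\big)_{L^2(\Omega)}=\frac{(z-y)_+^{p}}{\Gamma(4-2\beta)}. \tag{1}
$$

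### 2.2. Characterization of the coefficient matrix

Let $h=(b-a)/M$ and $x_i=a+ih$, and let $\phi_1,\dots,\phi_{M-1}$ be the interior hat functions. At a time step of length $\tau$, the scheme of [3] solves a linear system with coefficient matrix
$$
C=M_h+\mu A_h^\beta,\qquad \mu=\frac{\Gamma(3-\alpha)}2\tau^\alpha. \tag{2}
$$
Here $M_h=\frac h6\operatorname{tridiag}(1,4,1)$, and the stiffness matrix $A_h^\beta$ has entries
$$
a_{ij}=\frac{(D_L^\beta\phi_j,D_R^\beta\phi_i)_{L^2(\Omega)}+(D_L^\beta\phi_i,D_R^\beta\phi_j)_{L^2(\Omega)}}{2\cos(\beta\pi)} .
$$
For integers $k\ge0$, put
$$
s_k=|k-2|^p-3|k-1|^p+3k^p-(k+1)^p,\qquad w_k=s_k-s_{k+1},
$$
and let
$$
\nu=\frac{h^{1-2\beta}}{2|\cos(\beta\pi)|\,\Gamma(4-2\beta)} .
$$

**Lemma 1.** *We have $a_{ij}=-\nu w_{|i-j|}$. In particular $a_{ii}=2\nu s_1$.*

**Proof.** The function $h\phi_j$ is the second difference over $y=x_{j-1},x_j,x_{j+1}$ of $(x-y)_+$, and also of $(y-x)_+$. By (1),
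$$
(D_L^\beta\phi_j,D_R^\beta\phi_i)_{L^2(\Omega)}=\frac{h^{1-2\beta}}{\Gamma(4-2\beta)}\sum_{m=-2}^2(-1)^m\binom4{m+2}(i-j+m)_+^p .
$$
Adding the same expression with $i$ and $j$ exchanged replaces $(\cdot)_+^p$ by $|\cdot|^p$, and the sum becomes $w_{|i-j|}$. It remains to note that $\cos(\beta\pi)<0$ and $s_0=-s_1$. ∎

These are the entries listed in [3]. The next lemma is the core of the paper.

**Lemma 2.** *We have $s_1>s_2>s_3>\cdots>0$. Moreover, $w_1>s_1/4$.*

**Proof.** A third difference is an average of the third derivative. For the function $x^p$ this reads
$$
s_k=p(p-1)\gamma\int_{[0,1]^3}(k-2+y_1+y_2+y_3)^{-2\beta}\,dy,\qquad k\ge2. \tag{3}
$$
(For real $k>2$, integrate three times; then let $k\downarrow2$ by monotone convergence.) The integrand is positive and strictly decreasing in $k$, so $s_2>s_3>\cdots>0$.

The arithmetic-geometric mean inequality and $3^3<2^5$ give $9\cdot3^{-\gamma}+6\ge15\cdot3^{-3\gamma/5}>15\cdot2^{-\gamma}$. Hence
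$$
w_1=9\cdot3^{-\gamma}+7-16\cdot2^{-\gamma}>1-2^{-\gamma}=s_1/4>0 .\qquad∎
$$

**Theorem 1.** *The symmetric Toeplitz matrix $A_h^\beta$ has negative off-diagonal entries, and*
$$
\sum_{j\ne i}|a_{ij}|=a_{ii}-\nu(s_i+s_{M-i})<a_{ii}. \tag{4}
$$

**Proof.** The signs follow from Lemmas 1 and 2. The sum over $j<i$ telescopes to $\nu(s_1-s_i)$, and the sum over $j>i$ to $\nu(s_1-s_{M-i})$. ∎

**Remark 1.** Thus $A_h^\beta$ is an M-matrix with row sums $\nu(s_i+s_{M-i})$. The first and last row sums exceed $\nu s_1$. Jensen's inequality in (3) gives $s_k\ge p(p-1)\gamma\,(k-\frac12)^{-2\beta}$ for $k\ge2$. By convexity, the other row sums are therefore at least
$$
2\nu p(p-1)\gamma\Big(\frac M2\Big)^{-2\beta}=\frac{2^{2\beta}(2\beta-1)\,h}{|\cos(\beta\pi)|\,\Gamma(2-2\beta)\,(b-a)^{2\beta}} .
$$
For $\Omega=(0,1)$ these are the bounds of [3, Theorem 1], without the restriction $h\le1/7$. They are not needed below.

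## 3. Condition number estimation

This section proves the main result. The time mesh need not be uniform.

**Theorem 2.** *For all $\alpha\in(0,1)$, $\beta\in(1/2,1)$ and all step sizes, the matrix (2) is positive definite and its spectral condition number satisfies*
$$
\kappa(C)\le3+K\tau^\alpha h^{-2\beta},\qquad K=\frac{3\,\Gamma(3-\alpha)\,(4-2^{3-2\beta})}{|\cos(\beta\pi)|\,\Gamma(4-2\beta)}<17 .
$$

**Proof.** By Gershgorin's theorem, the eigenvalues of $M_h$ lie in $[h/3,h]$. By (4), those of $A_h^\beta$ lie in $[0,2a_{11}]$. Therefore
$$
\frac h3\le\lambda_{\min}(C)\le\lambda_{\max}(C)\le h+4\mu\nu s_1, \tag{5}
$$
and division gives the estimation.

For the numerical value, use $s_1=4(1-2^{-\gamma})\le4\gamma\ln2$, $|\cos(\beta\pi)|=\sin(\gamma\pi/2)\ge\gamma$, $\Gamma(3-\alpha)\le2$ and $\Gamma(4-2\beta)\ge1$. These give $K\le24\ln2<17$. ∎

**Remark 2.** The estimation is written $\kappa=1+\mathcal O(\tau^\alpha h^{-2\beta})$ in [3]. Its proof there passes through an equivalence up to constants, so the assertion is $\kappa\lesssim1+\tau^\alpha h^{-2\beta}$, which is also the form used in [5, Theorem 3]. Theorem 2 proves this in full.

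The literal reading $\kappa-1\lesssim\tau^\alpha h^{-2\beta}$ follows as well whenever $\tau^\alpha h^{-2\beta}$ is bounded below. It is false in general, because
$$
\lim_{\tau\to0}\kappa(C)=\kappa(M_h)=\frac{2+\cos(\pi/M)}{2-\cos(\pi/M)} .
$$
This limit tends to $3$ as $M\to\infty$, so the additive constant in Theorem 2 is optimal.

**Corollary 1.** *If $\tau\lesssim h^\varrho$ with $\varrho\alpha\ge2\beta$, then $\kappa(C)=\mathcal O(1)$.*

## 4. AMG's convergence analysis

We follow the framework of Ruge and Stüben [10, 11]. The smoothing and projection arguments and the convexity estimate for direct interpolation are theirs, and are reproduced for completeness. The additional ingredient is the alternative (9).

Write $C=(c_{ij})$ and $\|e\|_1^2=(Ce,e)$. The diagonal entries all equal
$$
d=\frac{2h}3+2\mu\nu s_1 .
$$
Both summands in (2) are strictly diagonally dominant with positive diagonal, hence so is $C$. In particular, the row sums $\rho_i=\sum_jc_{ij}$ are positive and $\lambda_{\max}(C)\le2d$. The off-diagonal entries are
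$$
c_{i,i\pm1}=\frac h6-\mu\nu w_1,\qquad c_{i,i\pm k}=-\mu\nu w_k\quad(k\ge2).
$$
They are all negative under the condition imposed in [3], which reads
$$
\mu\nu w_1>h/6. \tag{6}
$$

Split the indices into C-points and F-points, and give each F-point $i$ a nonempty set $C_i$ of C-points. The direct interpolation $P$ is the identity at C-points. At F-points it is given by
$$
(Pv)_i=\sum_{j\in C_i}p_{ij}v_j,\qquad p_{ij}=-\frac{c_{ij}}d\cdot\frac{\sum_{k\ne i}c_{ik}}{\sum_{k\in C_i}c_{ik}} .
$$
We assume only that the denominators are nonzero, which (6) guarantees.

Let $\ell\ge1$ be an integer such that every F-point $i$ has some $j\in C_i$ with $|i-j|\le\ell$. The proof in [3] uses the case $\ell=1$, as supplied by Ruge-Stüben coarsening.

The two-grid V(0,1)-cycle has iteration matrix
$$
M_{h,H}=S\,[I-P(P^TCP)^{-1}P^TC],\qquad S=I-Q^{-1}C,
$$
with one of the following two relaxations.

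- **Damped Jacobi.** Here $Q=(d/\omega)I$ and $0<\omega<2/\eta$, where $\eta>1$ satisfies $\lambda_{\max}(C)\le\eta d$. The value $\eta=2$ is always admissible. Put $\sigma_1=\omega(2-\omega\eta)$.
- **Gauss-Seidel**, in any ordering. Here $Q$ is the corresponding triangular part of $C$, including the diagonal. Put $\sigma_1=1/4$.

In both cases $0<\sigma_1<1$.

**Lemma 3.** *For every vector $e$, we have $\|Se\|_1^2\le\|e\|_1^2-\sigma_1|Ce|^2/d$.*

**Proof.** With $z=Q^{-1}Ce$, expansion gives
$$
\|Se\|_1^2=\|e\|_1^2-((Q+Q^T-C)z,z).
$$
For damped Jacobi, the subtracted term is at least $(2/\omega-\eta)d|z|^2=\sigma_1|Ce|^2/d$. For Gauss-Seidel it equals $d|z|^2$. The absolute row and column sums of $Q$ are then at most $2d$, so $|Ce|=|Qz|\le2d|z|$. ∎

**Lemma 4.** *Let $L=\max_{1\le k\le\ell}s_1/w_k$ and $\sigma_2=2+3L$. For every vector $e$ there is a coarse vector $v$ with*
$$
d\,|e-Pv|^2\le\sigma_2\|e\|_1^2. \tag{7}
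$$

**Proof.** If $1\le|i-j|\le\ell$, then $\mu\nu w_{|i-j|}\le h/6-c_{ij}$, and hence
$$
d\le(2+L)\frac h3+2L(-c_{ij}). \tag{8}
$$
The two coefficients add up to $\sigma_2$, so
$$
d\le\sigma_2\max\{h/3,\,-c_{ij}\}. \tag{9}
$$
If $d\le\sigma_2h/3$, then (7) holds with $v=0$ by (5).

Otherwise, (9) gives $-c_{ij}\ge d/\sigma_2$ whenever $1\le|i-j|\le\ell$. All off-diagonal entries are then negative, and $\sum_{k\in C_i}|c_{ik}|\ge d/\sigma_2$ at every F-point. Consequently
$$
0\le d\,p_{ij}\le\sigma_2|c_{ij}|,\qquad \frac{\rho_i}d+\sum_{j\in C_i}p_{ij}=1 .
$$
Let $v$ be the restriction of $e$ to the C-points, so that $e-Pv$ vanishes there. At an F-point,
$$
(e-Pv)_i=\frac{\rho_i}d\,e_i+\sum_{j\in C_i}p_{ij}(e_i-e_j)
$$
is a convex combination. Thus
$$
d\,(e-Pv)_i^2\le\rho_ie_i^2+\sigma_2\sum_{j\in C_i}|c_{ij}|(e_i-e_j)^2 .
$$
Sum over the F-points. Each unordered pair $\{i,j\}$ occurs at most once, so (7) follows from the identity
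$$
\|e\|_1^2=\sum_i\rho_ie_i^2+\sum_{i<j}|c_{ij}|(e_i-e_j)^2 .\qquad∎
$$

**Theorem 3.** *For any C/F splitting as above and all step sizes,*
$$
\|M_{h,H}\|_1\le\sqrt{1-\sigma_1/\sigma_2},
$$
*where $\sigma_2>1$ depends only on $\beta$ and $\ell$. If $\ell=1$, one may take $\sigma_2=14$ for every $\beta$.*

**Proof.** Given $u$, let $e=[I-P(P^TCP)^{-1}P^TC]u$. This is an orthogonal projection in the energy inner product, so $\|e\|_1\le\|u\|_1$ and $P^TCe=0$. With $v$ from Lemma 4,
$$
\|e\|_1^2=(Ce,e-Pv)\le|Ce|\sqrt{\sigma_2/d}\,\|e\|_1 .
$$
Hence $|Ce|^2/d\ge\|e\|_1^2/\sigma_2$, and Lemma 3 gives the bound. If $\ell=1$, then $L<4$ by Lemma 2. ∎

**Remark 3.** In [3], $\sigma_2$ is estimated by $-c_{ii}/c_{i,i+1}$. This quotient is unbounded as (6) approaches equality. The alternative (9) closes that gap, since the matrix is well conditioned whenever its nearest-neighbor coupling is weak.

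**Remark 4.** Undamped Jacobi is also covered, because $\eta<2$ can be chosen depending only on $\beta$. Extend a vector $u$ by zero, and put $R_k=\sum_iu_iu_{i+k}$ and $w=\min\{w_1,w_2\}$. Then $R_0+R_k\ge0$, $\sum_{k\ge1}w_k\le s_1$ and
$$
3R_0+4R_1+2R_2=\sum_i(u_i+u_{i+1}+u_{i+2})^2\ge0 .
$$
Therefore
$$
\begin{aligned}
\nu^{-1}(A_h^\beta u,u)&\le4s_1R_0-2\sum_{k\ge1}w_k(R_0+R_k)\\
&\le4s_1R_0-w(3R_0+2R_1+R_2)\le\Big(4s_1-\frac{3w}2\Big)R_0 .
\end{aligned}
$$
Together with $\lambda_{\max}(M_h)\le h$, this permits $\eta=\max\{3/2,\ 2-3w/(4s_1)\}$.

**Remark 5.** The statement of [3, Theorem 3] allows any splitting, but no bound can be uniform over all splittings. Take a single C-point, fix $\tau$ and let $h\to0$. Then $h=o(d)$, and (6) eventually holds.

Let $\chi$ be the indicator vector of $m=\lfloor(M-1)/2\rfloor$ consecutive indices. By (4), applied to this block, and by $s_k\to0$, which follows from (3),
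$$
(C\chi,\chi)\le hm+2\mu\nu\sum_{k=1}^ms_k=o(md).
$$
Two disjoint blocks and the min-max principle show that the second smallest eigenvalue $\lambda_2$ of $C$ is $o(d)$.

Since $P$ has one column, the span of the first two eigenvectors contains some $e\ne0$ with $P^TCe=0$. For both relaxations $(Qz,z)\ge d|z|^2/2$, so $z=Q^{-1}Ce$ satisfies $|z|\le2|Ce|/d$. Hence
$$
\|z\|_1^2\le2d|z|^2\le8(\lambda_2/d)\|e\|_1^2 .
$$
As $M_{h,H}e=e-z$, we obtain $\|M_{h,H}\|_1\ge1-o(1)$. Some dependence on the splitting, such as that on $\ell$ in Theorem 3, is therefore necessary.

## 5. Conclusion

The condition number estimation for the FE discretization of the CR-FDE reduces to the positivity and monotonicity of the sequence $s_k$, which follow from an averaging formula and $3^3<2^5$. Gershgorin's theorem then gives $\kappa\le3+17\tau^\alpha h^{-2\beta}$ for all orders and step sizes. The same lemma gives uniform two-grid convergence, with $\sigma_2=14$ whenever each F-point interpolates from a nearest neighbor.
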